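# PERFECT SAMPLING, MOVES, AND THE COMPLEXITY OF EXACT LOGISTIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sampling the responses of $n$ subjects given a sufficient statistic formed from $d$ integer covariates bounded by $\Delta_1,\dots,\Delta_d$. For every design, sequential importance sampling from the fitted model can be made to give perfect samples. When the data come from the model, the expected number of passes through the subjects is at most $\Delta_1\cdots\Delta_d\,(Cd\log 2n)^{4d}$, whatever the parameter. Under a spread condition on the fitted model, nearly exact sampling reduces to finding a single move for a random Gaussian design. The two problems are equivalent when the dimension and the number of digits are polylogarithmic in $n$. Under the same condition, sampling takes polynomial time for statistics of up to $c\log^2 n$ bits.

*Key words and phrases.* Contingency table, exact conditional inference, perfect sampling, sequential importance sampling, subset sum.

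## 1. Introduction

This paper is about the cost of sampling discrete data conditionally on a sufficient statistic. The main example is logistic regression with several covariates whose values need not be equally spaced.

Suppose $n$ subjects have binary responses $x_i$ and covariate vectors $a_i\in Z^d$, with $k$th coordinate at most $\Delta_k$ in absolute value. Exact inference requires averages over $S_0=\{x:\sum x_ia_i=t\}$. Put
$$V=\Delta_1\cdots\Delta_d,\qquad H=\log V+d\log 2n,$$
so that $H$ is of the order of the number of bits in $t$. The network methods of Hirji, Mehta, and Patel (1987) and Mehta, Patel, and Senchaudhuri (2000) store partial sums, of which there may be $n^{d+1}V$. Simulating from the fitted model until the statistic equals $t$ takes about $n^{d/2}V$ trials for a typical design.

The Markov chains of Diaconis and Sturmfels (1998) need little memory, but their moves are hard to find. Chen, Dinwoodie, Dobra, and Huber (2005) gave a small set of moves for one equally spaced covariate with positive column sums, and Hara, Takemura, and Yoshida (2010) treated two. The first of these papers recommends two tools for sparse data: sampling on a relaxation of $S_0$, and sequential importance sampling (SIS). It also points to the lack of perfect samplers and of usable convergence bounds. We use both tools to obtain such guarantees.

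Our first result, Theorem 3.1, needs no assumption on the design. A form of SIS has weights between $0.9$ and $1.1$, and so it gives perfect samples from every fiber. Averaged over data generated from the model, the number of passes is at most $V(Cd\log 2n)^{4d}$, uniformly in the parameter. For fixed $d$ and $V$ the time is nearly linear in $n$. It remains polynomial for $d=O(\log n/\log\log n)$ bounded covariates. We know of no earlier bound of this form for sampling. The integer programming algorithms of Eisenbrand and Weismantel (2020) and Chen, Mao, and Zhang (2026) apply to every fiber, but they produce only one point of it.

Our second result, Theorem 4.1, says that one move is enough. Suppose some algorithm, on a random Gaussian design of nearly the same precision, occasionally finds a second table with the observed statistic. Nothing is assumed about which table it finds. Then we can sample nearly exactly for every fixed design whose fitted model is sufficiently spread, in the sense of §2.

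In §5 we draw the consequences when the spread is at least a power of $n$. Sampling takes polynomial time for $H\le c\log^2n$, and for up to $c\log n\log\log n$ bounded covariates, where $c$ depends on that power. For polylogarithmic dimension and precision, sampling and finding a move are equivalent. With $n^\epsilon$ binary covariates, sampling is as hard as worst-case lattice problems.

Several ingredients are known. Booth and Butler (1999) used normal approximations as proposals for exact tests. Chen, Dinwoodie, and Sullivant (2006) developed SIS for general tables, and Bezáková *et al.* (2012) showed that SIS can need exponentially many samples. One-step inequalities are used to control a sequential sampler in Huber (2006) and Blanchet (2009). Our determinant estimate goes back to Lai and Wei (1982), and the Fourier argument is of the kind in Barvinok and Hartigan (2010). Impagliazzo and Luby (1989) reduce sampling preimages to finding them by hashing, but the hash would add about $n$ bits to our statistic. The differencing algorithm and the lattice reduction in §5 are standard, and are credited there.

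## 2. Notation and Examples

Let $n\ge2$ and $1\le d\le n$. Subject $i$ has an outcome $x_i$ with at most $n$ possible values, a weight $h_i(x_i)>0$, and a score $a_i(x_i)\in Z^d$. The $k$th coordinate of each score is bounded in absolute value by an integer $\Delta_k\ge1$. The model is
$$\mu_\theta(x)=h(x)\frac{e^{\theta\cdot T(x)}}{z_\theta},\qquad h(x)=\prod_i h_i(x_i),\qquad T(x)=\sum_i a_i(x_i).$$
The goal is to sample from the law $\pi_t$ proportional to $h$ on $S_0=\{x:T(x)=t\}$.

We divide coordinate $k$ by $\Delta_k$. The scores then lie in $\Lambda\cap[-1,1]^d$, where $\Lambda=\prod_k\Delta_k^{-1}Z$. For a product law $\mu$, write $X_i=a_i(x_i)$, $U_i=X_i-EX_i$ and $\Sigma_i=\mathrm{Cov}(X_i)$. Write $\bar t=ET$ and $\Sigma=\sum\Sigma_i$. The Euclidean norm is $|\cdot|$, so $|U_i|\le2\sqrt d$. The letters $C,c$ denote positive absolute constants that may change, and $C_0,C_1$ are fixed. Running times count arithmetic operations, elementary functions and uniform random draws.

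**Example 2.1** (Logistic Regression). Take $x_i\in\{0,1\}$, $h_i=1$ and $a_i(x_i)=x_ia_i$, with an intercept as one coordinate of $a_i$. Grouping subjects with equal covariates gives a table with two rows and the hypergeometric distribution. Empty columns play no role.

**Example 2.2** (Odds-Ratio and Log-Linear Models). With several response categories, the score has one block of coordinates for each nonbaseline category. For a log-linear model under multinomial sampling, $x_i$ is the cell of subject $i$, and its score is the corresponding column of the constraint matrix.

The following condition is not used in §3. Let $\langle u\rangle$ be the distance from $u$ to the nearest integer, and let $X_i^*$ be an independent copy of $X_i$. Put $Q=\prod_k[-\Delta_k/2,\Delta_k/2]$ and $Q_0=\{\xi\in Q:|\xi|_1\ge1/4\}$. The *spread* of $\mu$ is
$$N=\min_{\xi\in Q_0}s(\xi),\qquad s(\xi)=\sum_i E\langle\xi\cdot(X_i-X_i^*)\rangle^2 .$$
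It is an effective sample size, at most $n/4$. It is small when nearly all score differences lie near a hyperplane or in a proper sublattice. For $|\xi|_1\le1/4$ we have $s(\xi)=2\xi'\Sigma\xi$, so by homogeneity
$$\xi'\Sigma\xi\ge 8N|\xi|_1^2\quad\text{for all }\xi. \tag{1}$$

When $N>0$, write $\|\xi\|^2=\xi'\Sigma\xi$ and $\|y\|_*^2=y'\Sigma^{-1}y$. Call $t\in\Lambda$ *central* if $\|t-\bar t\|_*^2\le H$. The observed statistic is central for the maximum likelihood fit, since then $\bar t=t$. By Markov's inequality, a statistic drawn from $\mu$ is central with probability at least $1-1/\log 2n$.

**Proposition 2.1.** Let $s_1,\dots,s_n:Q\to[0,1/4]$ be independent random functions, each 2-Lipschitz for $|\cdot|_1$. Suppose $E\sum s_i\ge\nu\ge4$ on $Q_0$. Then $\sum s_i\ge\nu/4$ on $Q_0$, except with probability $e^{2H-\nu/2}$.

*Proof.* Cut $Q$ into at most $e^{2H}$ cubes of side $1/(2nd)$. Choose a point of $Q_0$ in each cube that meets $Q_0$. By Chernoff's bound, the sum at a chosen point is below $\nu/2$ with probability at most $e^{-\nu/2}$. Within a cube it varies by at most 1. □

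**Example 2.3** (Random Designs). In Example 2.1, let the covariates other than the intercept be independent random variables $A_{ik}$. Suppose that after rescaling
$$1-|Ee^{2\pi i\xi A_{ik}}|\ge\delta\min(1,\xi^2)\qquad(|\xi|\le\Delta_k/2).$$
This holds with $\delta=c$ for the uniform law on $\{0,\dots,\Delta_k\}$. It holds with $\delta=c/\log^2n$ for a discrete Gaussian of width $s_k\ge1$ truncated at $\Delta_k=\lceil s_k\log n\rceil$, because that law has a uniform component on $\{0,\dots,\lceil s_k\rceil\}$ of weight at least $c$.

Take $\xi\in Q_0$. If some non-intercept coordinate has $|\xi_k|\ge1/(100d)$, then $1-\cos2\pi u\le2\pi^2\langle u\rangle^2$ gives $E\langle\xi\cdot a_i\rangle^2\ge c\delta/d^2$. Otherwise the intercept forces $\langle\xi\cdot a_i\rangle\ge0.23$. By Proposition 2.1, except with probability $\exp(2H-c\delta n/d^2)$, every fit whose probabilities lie in $[p,1-p]$ has spread $N\ge c\,p\,\delta n/d^2$.

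## 3. Sequential Importance Sampling

Fix a product law $\mu$. We steer the partial sums with the normal approximation for the subjects not yet sampled. We make two changes to that approximation: its covariance is enlarged, and a constant is added to its density. Put
$$\ell=d\log2n,\qquad K=C_0\ell^3,\qquad B_k=K^2I+\sum_{i>k}\Sigma_i,$$
$$\phi_k(y)=(\det B_k)^{-1/2}e^{-y'B_k^{-1}y/2},\qquad \kappa=\phi_0(0),\qquad \psi_k=\phi_k+\kappa .$$

A *pass* starts from a point $y_0$. For $k=1,\dots,n$ it chooses $x_k$ with probability proportional to $\mu(x_k)\psi_k(y_k)$, where $y_k=y_{k-1}+a_k(x_k)-EX_k$. Its weight is
$$W(x)=\prod_{k=1}^n\frac{E\psi_k(y_{k-1}+U_k)}{\psi_{k-1}(y_{k-1})}.$$
If $q$ is the law of the pass, then the product telescopes:
$$q(x)W(x)=\mu(x)\,\frac{\psi_n(y_n)}{\psi_0(y_0)}. \tag{2}$$
For binary responses a pass takes $O(nd^3)$ operations. It stores $O(d^2)$ numbers besides the data and the output.

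**Proposition 3.1.** If $C_0$ is large enough, then $0.9\le W(x)\le1.1$ for every $\mu$, $y_0$ and $x$.

*Proof.* Since $\mathrm{tr}\,\Sigma\le nd$, we have $\det B_0/\det B_n\le(1+n)^d\le e^\ell$. Thus $K^{-d}\le e^{\ell/2}\kappa$. Fix $k$ and $y$, and put
$$\eta=B_k^{-1/2}U_k,\quad G_k=E\eta\eta',\quad g_k=\mathrm{tr}\,G_k,\quad z=B_k^{-1/2}y,\quad r=7\sqrt\ell .$$
Then $|\eta|\le\rho:=2\sqrt d/K$ and $g_k\le\rho^2$. Also $r\rho$ is small.

Suppose $|z|\le r$. Taylor expansion and $E\eta=0$ give
$$\frac{E\phi_k(y+U_k)}{\phi_k(y)}=Ee^{-z\cdot\eta-|\eta|^2/2}=1-\frac{g_k}2+\frac{z'G_kz}2+O(r^3\rho g_k),$$
$$\frac{\phi_{k-1}(y)}{\phi_k(y)}=\frac{e^{z'G_k(I+G_k)^{-1}z/2}}{\det(I+G_k)^{1/2}}=1-\frac{g_k}2+\frac{z'G_kz}2+O(r^4g_k^2).$$
Since $r^4g_k^2\le r^3\rho g_k$, it follows that
$$|E\phi_k(y+U_k)-\phi_{k-1}(y)|\le Cr^3\rho g_k\,\phi_{k-1}(y).$$

Suppose $|z|>r$. Then both $\phi_k(y+U_k)$ and $\phi_{k-1}(y)$ are at most $K^{-d}e^{-r^2/8}\le\kappa/(100n)$.

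In either case, the $k$th factor of $W$ differs from 1 by at most $Cr^3\rho g_k+1/(100n)$. Finally,
$$\sum_kg_k\le2\sum_k\log\det(I+G_k)=2\log\frac{\det B_0}{\det B_n}\le2\ell .$$
So the deviations add up to at most $C\ell^3/K+1/100\le1/20$. □

The sampler first fits the model, which is a convex problem whose cost we do not count. A crude fit suffices, so the maximum likelihood estimate need not exist.

**Theorem 3.1.** Let $S_0$ be nonempty, and let $\hat\theta$ have log likelihood within 1 of the supremum. Run passes for $\mu_{\hat\theta}$ from $y_0=\bar t-t$. Accept a pass with probability $W/1.1$ if $T(x)=t$, and reject it otherwise. The first accepted $x$ has exactly the law $\pi_t$. Moreover, for every design and every $\theta$, if $t$ is the statistic of a sample from $\mu_\theta$, then the expected number of passes is at most
$$V\,(Cd\log2n)^{4d}.$$

*Proof.* Here $y_n=T(x)-t$. By (2), a pass outputs $x\in S_0$ with probability $\mu_{\hat\theta}(x)\psi_n(0)/(1.1\,\psi_0(y_0))$. This is positive and proportional to $h(x)$, which proves exactness.

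Let $\hat\Sigma$ be the covariance of $T$ under $\hat\theta$. Since $\psi_0\le2\kappa$ and $\psi_n(0)\ge K^{-d}$, a pass is accepted with probability at least
$$\mu_{\hat\theta}(T=t)\,\det(I+\hat\Sigma/K^2)^{1/2}/2.2 .$$
Put $f(\lambda)=\log z_\lambda-\lambda\cdot t$ and $D_t=f(\theta)-\inf f$. Then
$$\frac{\mu_\theta(T=t)}{\mu_{\hat\theta}(T=t)}=e^{f(\hat\theta)-f(\theta)}\le e^{1-D_t}.$$
Hence the expected number of passes is at most
$$C\sum_te^{-D_t}\det(I+\hat\Sigma/K^2)^{-1/2}, \tag{3}$$
where the sum is over attainable $t$, and $\hat\Sigma$ depends on $t$.

We first compare $\hat\Sigma$ with the covariance $\Sigma$ under $\theta$. Let $p_i,\hat p_i$ be the two laws of $x_i$. Then
$$\prod_i\sum_{x_i}\sqrt{p_i\hat p_i}=\exp\Big(f\big(\tfrac{\theta+\hat\theta}2\big)-\tfrac{f(\theta)+f(\hat\theta)}2\Big)\ge e^{-(D_t+1)/2}.$$
Using $1-u\le-\log u$, we get $\sum_i\sum_{x_i}(\sqrt{p_i}-\sqrt{\hat p_i})^2\le D_t+1$. Now apply $p_i\le2\hat p_i+2(\sqrt{p_i}-\sqrt{\hat p_i})^2$ to second moments about the mean under $\hat p_i$. This gives
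$$\Sigma\preceq2\hat\Sigma+8d(D_t+1)I.$$
Let $B=K^2I+\Sigma$. As $K\ge2d$, we have $B\preceq2(1+(D_t+1)/d)(K^2I+\hat\Sigma)$, and therefore
$$\det(I+\hat\Sigma/K^2)^{-1/2}\le2^{d/2}e^{(D_t+1)/2}K^d(\det B)^{-1/2}. \tag{4}$$

Next we bound $D_t$ from below. With expectations under $\theta$,
$$D_t=\sup_\lambda\big\{\lambda\cdot(t-ET)-\log Ee^{\lambda\cdot(T-ET)}\big\}.$$
If $\lambda'B\lambda=1$, then $|\lambda\cdot U_i|\le1$, so the logarithm is at most $\lambda'\Sigma\lambda\le1$. Thus $D_t\ge r(t)-1$, where $r(y)=|B^{-1/2}(y-ET)|$.

A cell of $\Lambda$ has volume $1/V$, and $r$ varies on it by at most 1. So
$$\sum_te^{-D_t/2}\le CV\int e^{-r(y)/2}\,dy\le V(C\sqrt d)^d(\det B)^{1/2}.$$
Combining this with (3) and (4) gives the bound $V(CK\sqrt d)^d\le V(Cd\log2n)^{4d}$. □

For $0<\epsilon<1$ we have $(\log2n)^{4d}\le(4d/\epsilon)^{4d}(2n)^\epsilon$. So the expected time for logistic regression is $V(2d/\epsilon)^{O(d)}n^{1+\epsilon}$.

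The same passes sample exactly from a relaxation of $S_0$, with no factor $V$. Let $\gamma(y)=e^{-|y|^2/2K^2}$.

**Proposition 3.2.** For any product law $\mu$ and any $u\in[-n,n]^d$, one can sample exactly from the law proportional to $\mu(x)\gamma(T(x)-u)$ in expected time polynomial in $n$.

*Proof.* Let $\mu^\lambda\propto\mu e^{\lambda\cdot T}$, and let $\bar t_\lambda$ be the mean of $T$ under this law. The function $\log Ee^{\lambda\cdot T}-\lambda\cdot u+K^2|\lambda|^2/2$ has Hessian between $K^2I$ and $(K^2+nd)I$. So gradient descent finds in polynomial time a $\lambda$ whose gradient $y_0=\bar t_\lambda+K^2\lambda-u$ has $|y_0|\le K/2$.

Run a pass for $\mu^\lambda$ from $y_0$, and accept it with probability $(W/1.1)\,\phi_n(y_n)/\psi_n(y_n)$. By (2), the output law is proportional to $\mu^\lambda(x)\gamma(T-u+K^2\lambda)$. This is proportional to $\mu(x)\gamma(T-u)$.

Summing (2) gives $E\psi_n(y_n)\ge0.9\,\psi_0(y_0)$ under $\mu^\lambda$. Also $\psi_0(y_0)\ge(1+e^{-1/8})\kappa$. The acceptance probability is therefore at least $(0.9-\kappa/\psi_0(y_0))/1.1>1/4$. □

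## 4. Sampling with a Move Finder

In the *move problem* with $m$ vectors and widths $s_1,\dots,s_d\ge1$, we are given independent $w_1,\dots,w_m\in Z^d$, each with probabilities proportional to $\exp(-\sum_kw_k^2/2s_k^2)$. We must find a nonempty set $S$ with $\sum_{j\in S}w_j=0$.

To see the statistical meaning, give $m$ subjects discrete Gaussian covariates $a_j$ and fair binary responses $x_j$, and put $w_j=(1-2x_j)a_j$. A solution is a set of responses that can be reversed without changing the statistic. With widths $K\Delta_k$, the rescaled vectors have law proportional to $\gamma$ on $\Lambda$.

We will use a solver to return from the relaxation to $S_0$. The correction for doing so involves point probabilities of partial sums, which the next result lets us simulate.

**Proposition 4.1.** Let $M\ge H$ and $R^2=C_1M$, with $C_1$ large. Consider a product law on at most $n$ subjects with spread at least $N'\ge CR^6$. Let $P$ be the probability function of $T$, and put
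$$\Gamma(\tau)=V^{-1}(2\pi)^{-d/2}(\det\Sigma)^{-1/2}e^{-\|\tau-\bar t\|_*^2/2}.$$
For $\tau\in\Lambda$ with $\|\tau-\bar t\|_*\le R$, one can generate in expected polynomial time a random variable $J(\tau)$ such that
$$|J(\tau)-1|\le CR^3/\sqrt{N'},\qquad P(\tau)=\Gamma(\tau)\big(EJ(\tau)+O(e^{-R^2/20})\big).$$
Also $\Gamma(\bar t)\ge e^{-H}$ and $\Pr(\|T-\bar t\|_*>R/4)\le2\cdot5^de^{-R^2/128}$.

*Proof.* The bound on $\Gamma(\bar t)$ follows from $\det\Sigma\le n^d$. Let $\Phi(z)=Ee^{z\cdot(T-\bar t)}$, and take $z=\lambda+i\zeta$ with $\|\lambda\|,\|\zeta\|\le R$. By (1), $|z\cdot U_i|\le2R/\sqrt{N'}$. Also $\sum_iE|z\cdot U_i|^2\le2R^2$. Expanding each factor of $\Phi$ gives
$$\Phi(z)\,e^{-z'\Sigma z/2}=1+O(R^3/\sqrt{N'}). \tag{5}$$

Now take $\lambda=\Sigma^{-1}(\tau-\bar t)$ and $\zeta=2\pi\xi$. Fourier inversion gives
$$P(\tau)=V^{-1}\int_Q\Phi(z)e^{-z'\Sigma\lambda}\,d\xi .$$
The region $\|\zeta\|\le R$ lies inside $Q$ by (1). Since $z'\Sigma z/2-z'\Sigma\lambda=-(\|\lambda\|^2+\|\zeta\|^2)/2$, its contribution is $\Gamma(\tau)\Pr(\|\zeta\|\le R)\,EJ(\tau)$. Here $\zeta$ is normal with mean 0 and covariance $\Sigma^{-1}$, and $J(\tau)$ is the real part of the left side of (5), with $\zeta$ conditioned on $\|\zeta\|\le R$. The conditioning event has probability at least $1-2^{d/2}e^{-R^2/4}$.

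Outside this region $s(\xi)\ge R^2/20$, because either $s(\xi)=2\|\xi\|^2$ or $s(\xi)\ge N'$. Tilting by $\lambda$ multiplies the probabilities of each pair $(X_i,X_i^*)$ by at least $1/2$. Using $1-\cos2\pi u\ge8\langle u\rangle^2$, we get $|\Phi(z)|\le\Phi(\lambda)e^{-2s(\xi)}$. The remaining integral is thus at most
$$2e^{-\|\lambda\|^2/2}e^{-R^2/10}\le\Gamma(\tau)e^{-R^2/20}.$$

For the tail bound, take a $1/2$-net of at most $5^d$ points in the sphere $\|\lambda\|=1$. If $\|T-\bar t\|_*>R/4$, then some net point has $\lambda\cdot(T-\bar t)>R/8$. Apply Markov's inequality with $\Phi(R\lambda/8)\le2e^{R^2/128}$. □

**Theorem 4.1.** Let $M\ge H$ and $m\ge2$. Let $\mu$ be a product law with spread $N\ge Cm^3M^8$, and let $t$ be central. Suppose an algorithm solves the move problem with $m$ vectors and widths $K\Delta_1,\dots,K\Delta_d$ with probability at least $1/n$. Then one can sample within total variation distance $e^{-M}$ of $\mu(\,\cdot\mid T=t)$, using $n^{O(1)}$ operations and $n^{O(1)}$ calls to that algorithm.

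*Proof.* We choose $C_1$ large, and then the constant in the hypothesis large. Note that $m,M\le n\le e^M$ and $K\le C_0M^3$.

*Pools.* Assign the subjects independently and uniformly to pools $1,\dots,m-1$. By Proposition 2.1, every pool has spread at least $N'=N/4m$, except with probability $e^{-3M}$. Assume this holds. Let $P_j$ be the probability function of the total score of pool $j$. Let $G_j(r)$ be the points of $\Lambda$ within distance $r$ of the mean of this total, in the norm $\|\cdot\|_*$ of that pool. Put
$$\mathcal B=\{w\in\Lambda:|w|\le KR\},\qquad \sigma=\sum_{w\in\mathcal B}\gamma(w)\ge1.$$

By (1), each $w\in\mathcal B$ has $\|w\|_*\le KR/\sqrt{8N'}\le R/4$ in every pool. Both $KR^2/\sqrt{N'}$ and $R^3/\sqrt{N'}$ are small multiples of $1/m$. Proposition 4.1 therefore gives, for $\tau\in G_j(R/2)$ and $w\in\mathcal B$,
$$\Big|\log\frac{P_j(\tau+w)}{P_j(\tau)}\Big|\le\frac1{20m},\qquad P_j(\tau)\ge e^{-R^2/2}. \tag{6}$$
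Since $\gamma\le e^{-R^2/2}$ outside $\mathcal B$, it follows that
$$\sum_{w\in\Lambda}\gamma(w)P_j(\tau+w)\le3\sigma P_j(\tau). \tag{7}$$
The same estimates hold for the probability function $P$ of the full sum at $t$. So $Z:=\sum_w\gamma(w)P(t+w)\le3\sigma P(t)$. Centrality also gives $P(t)\ge e^{-3M}$.

*The algorithm.* Repeat the following round until it produces an output. For now, suppose the two coins involving $P_j$ can be tossed exactly.

1. Draw $x$ from the law proportional to $\mu(x)\gamma(T-t)$. Let $\tau_j$ be its pool totals, and put $w_m=T(x)-t$. Abandon the round unless $w_m\in\mathcal B$ and $\tau_j\in G_j(R/2)$ for all $j$.
2. For each pool $j$, draw new outcomes from its product law, weighted by $\gamma(w_j)$, where $\tau_j+w_j$ is the new total. If $w_j\in\mathcal B$, keep the draw with probability $P_j(\tau_j)/(2P_j(\tau_j+w_j))$. Repeat until a draw is kept.
3. Give $w_1,\dots,w_m$ to the solver in random order. Abandon the round unless it returns a zero-sum set $S$ containing $m$. Substitute the new outcomes in the pools belonging to $S$. Call the result $x'$, with pool totals $\tau_j'$.
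4. If $\tau'_j\in G_j(R/4)$ for all $j$, output $x'$ with probability $\frac12\prod_jP_j(\tau_j')/P_j(\tau_j)$.

Steps 1 and 2 use Proposition 3.2. By (6), the stated probabilities are at most 1. By (7), a draw in Step 2 is kept with probability at least $1/6$. The kept $w_j$ has law exactly $\gamma/\sigma$ on $\mathcal B$. Given $w_j$, the new outcomes have the conditional law of the pool with total $\tau_j+w_j$. Step 3 makes $T(x')=t$.

*The output law.* Let $\mathcal G$ be the event that all pool totals lie in the sets $G_j(R/4)$. Fix $x'\in S_0\cap\mathcal G$. Each $w\in\mathcal B^m$, together with a zero-sum set $S\ni m$, determines the initial totals
$$\tau_j=\tau_j'-w_j1_{\{j\in S\}}.$$
These totals lie in $G_j(R/2)$ and add up to $t+w_m$, so they pass the test in Step 1. Write $\alpha(S\mid w)$ for the probability that the solver returns $S$. The round outputs $x'$ with probability
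$$\sum_{w,S}\ \frac{\gamma(w_m)\prod_jP_j(\tau_j)}{Z}\cdot\prod_j\frac{\gamma(w_j)}\sigma\cdot\alpha(S\mid w)\cdot\frac12\prod_j\frac{P_j(\tau_j')}{P_j(\tau_j)}\cdot\frac{\mu(x')}{\prod_jP_j(\tau'_j)},$$
where the products run over $j<m$. All the factors $P_j$ cancel, leaving
$$\frac{\sigma\beta}{2Z}\,\mu(x'),\qquad\beta=\sum_{w,S}\alpha(S\mid w)\prod_{j=1}^m\frac{\gamma(w_j)}\sigma . \tag{8}$$
The number $\beta$ does not depend on $x'$. Hence the output has exactly the law $\mu(\,\cdot\mid T=t,\mathcal G)$, however the solver chooses its answers. The tail bound of Proposition 4.1 gives
$$\mu(\mathcal G^c\mid T=t)\le2m5^de^{-R^2/128}/P(t)\le e^{-3M}.$$

*The number of rounds.* A discrete Gaussian vector misses $\mathcal B$ with probability at most $2^de^{-R^2/4}$. So the solver succeeds on independent vectors of law $\gamma/\sigma$ with probability at least $1/2n$. Because the order is random, $\beta\ge1/(2mn)$. By (8) and $Z\le3\sigma P(t)$, a round produces an output with probability at least $1/(24mn)$.

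*The coins.* Each coin has probability $\frac12\prod_jP_j(u_j)/P_j(v_j)$, over one or more pools, with $u_j-v_j\in\mathcal B$. Use Proposition 4.1 to generate, with independent factors,
$$F=\prod_j\frac{\Gamma_j(u_j)}{\Gamma_j(v_j)}J_j(u_j),\qquad F'=\prod_jJ_j(v_j).$$
Both lie in $[0.9,1.1]$, by the estimates leading to (6). Declare heads with probability $F/4$ and tails with probability $F'/2-F/4$. Otherwise start again. This is a version of the two-coin method of Gonçalves, Łatuszyński, and Roberts (2017). Heads has probability $EF/(2EF')$, which is within $O(me^{-R^2/20})$ of the required value. The exact algorithm tosses $O(m^2n)$ coins on average, so by coupling this changes the output law by at most $e^{-3M}$.

Finally, every loop has success probability at least $1/(24mn)$. Stop with an arbitrary output if a loop runs more than $CMmn$ times, or if an instruction cannot be carried out. This makes the running time polynomial and adds at most $e^{-3M}$ to the error. The four errors total at most $4e^{-3M}\le e^{-M}$. □

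For rational input, the probabilities used above need only be computed to polynomially many digits. So Theorem 4.1 and its consequences also hold for bit complexity.

## 5. Logistic Regression

The moves of Chen, Dinwoodie, Dobra, and Huber (2005) come from two rounds of differencing. Pairing a success with a failure in an adjacent column changes the weighted sum by $\pm1$, and two such pairs can cancel. For irregular covariates, more rounds are needed.

Repeated differencing is the method of Karmarkar and Karp (1982). For modular versions see Wagner (2002), Flaxman and Przydatek (2005), and Lyubashevsky (2005), and for vectors see Turner, Meka, and Rigollet (2020). The gain for small entries is like that in Kirchner and Fouque (2015). Ducas, Engelberts, and Loyer (2025) analyze Wagner's method as a Gaussian sampler on lattices. We include a proof of the version that we need.

**Proposition 5.1.** For large $m$, the move problem can be solved in polynomial time with probability at least $1/2$ in each of the following cases:

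(i) $\sum_k\log(ms_k)\le c\log^2m$;

(ii) $\log s_k\le(\log m)^{2/3}$ for all $k$, and $d\le c\log m\log\log m$.

*Proof.* Let $L=\log_2m$ and $b_k=\lceil\log_2(s_kL)\rceil$. With probability $1-o(1)$, all $k$th coordinates are less than $2^{b_k}$ in absolute value.

We keep a list of pairs $(u,\varepsilon)$, where $\varepsilon=\pm1$ and $\varepsilon u$ is a sum of input vectors over a nonempty set. Different pairs use disjoint sets. Start with $u_j=\varepsilon_jw_j$ for independent fair signs $\varepsilon_j$. By symmetry, the signs are fair and independent given the $u_j$. We also keep exponents $e_k$, initially zero, such that $2^{e_k}$ divides the $k$th coordinate of every $u$.

In a round, increase the exponents by a total of at most $L/2$. This divides the list into at most $\sqrt m$ residue classes. Match the entries within each class without looking at their signs. Replace a matched couple $(u,\varepsilon),(u',\varepsilon')$ by $(u-u',\varepsilon)$ if $\varepsilon'=-\varepsilon$, and discard all other entries. The surviving signs are again fair and independent.

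By Chernoff's bound, a list of length at least $m^{5/8}$ keeps at least an eighth of its length, except with probability $\exp(-cm^{5/8})$. So with probability $1-o(1)$ the list survives $\lfloor L/8\rfloor$ rounds. After round $j$, the $k$th coordinates are less than $2^{b_k+j}$ in absolute value. They are zero from then on if $e_k\ge b_k+j$.

In case (i), there are enough rounds to raise every $e_k$ to $b_k+\lfloor L/8\rfloor$. In case (ii), $b_k\le L^{3/4}$. Each round $j$ with $L^{3/4}\le j\le L/8$ can then eliminate $\lfloor L/4j\rfloor\ge L/8j$ new coordinates, by raising their exponents to $2j$. These numbers add up to at least $cL\log L$. In both cases any surviving entry is a solution. □

**Theorem 5.1.** Fix $0<a<1$ and let $n$ be large. Suppose $\mu$ has spread at least $n^a$ and $t$ is central. Suppose also that either $H\le ca^2\log^2n$, or else $\Delta_k\le2^{\sqrt{\log n}}$ for all $k$ and $d\le ca\log n\log\log n$. Then one can sample within total variation distance $\exp(-n^{a/40})$ of $\mu(\,\cdot\mid T=t)$ in polynomial time.

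*Proof.* Take $m=\lfloor n^{a/4}\rfloor$ and $M=n^{a/40}$ in Theorem 4.1. Since $\log K=O(\log\log n)$, Proposition 5.1 supplies the solver. □

By Example 2.3, this covers most designs with $c\log n$ independent covariates, each uniform on $n$ levels, provided the fitted probabilities stay away from 0 and 1. The network for such a design can have $n^{\Omega(\log n)}$ nodes.

The next result shows that improving the range of the sampler is the same problem as improving the move finder.

**Theorem 5.2.** Fix $u\ge0$ and $v>0$. The following statements, each for all large sizes, are equivalent.

(a) For all $0<a<1$ and $A>0$, a polynomial-time algorithm samples within total variation distance $1/4$ of $\mu(\,\cdot\mid T=t)$ whenever $N\ge n^a$, $t$ is central, $d\le A\log^un$, and all $\log\Delta_k\le A\log^vn$.

(b) For all $A>0$, a polynomial-time algorithm solves the move problem with probability at least $1/m$ whenever $d\le A\log^um$ and all $\log s_k\le A\log^vm$.

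If they hold, the error in (a) can be reduced to $\exp(-n^{a/40})$.

*Proof.* Assume (b). Apply Theorem 4.1 with $m=\lfloor n^{a/4}\rfloor$ and $M=n^{a/40}$. We have $\log m\asymp\log n$ and $\log K=o(\log^vn)$, so the required solver exists.

Assume (a), and take an instance of the move problem with $m=n$. Draw fair responses $x_i$ and put $a_i=(1-2x_i)w_i$. This design is discrete Gaussian and independent of $x$. Let $\mu$ be the law of fair responses, and let $t=T(x)$. With probability $1-o(1)$, the covariates are bounded by $\Delta_k=\lceil s_k\log n\rceil$, the spread is at least $\sqrt n$ by Example 2.3, and $t$ is central.

The statistic has at most $e^{2H}$ values. So an exact sample from the fiber equals $x$ with probability at most $e^{2H}2^{-n}=o(1)$. The sampler therefore returns a different $x'\in S_0$ with probability at least $3/4-o(1)$. The set $\{i:x_i'\ne x_i\}$ solves the move problem. □

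Some limit on $H$ is necessary under standard assumptions about lattices. We use the following theorem of Ajtai (1996), in the form due to Micciancio and Regev (2007). Let $n$ be polynomial in $k$, and let $q$ be polynomially bounded and at least a suitable polynomial in $k$ and $n$. Suppose that for uniform $A\in Z_q^{k\times n}$ one can find in polynomial time, with constant probability, a nonzero $z\in\{0,\pm1\}^n$ with $Az\equiv0\pmod q$. Then the shortest independent vectors problem can be approximated within a polynomial factor, in every $k$-dimensional lattice, in randomized polynomial time.

**Proposition 5.2.** Suppose that for some $\epsilon>0$ a randomized polynomial-time algorithm samples within total variation distance $1/4$ of $\pi_t$ for logistic regression with $d\le n^\epsilon$ binary covariates, whenever $N\ge\sqrt n$ and $t$ is central. Then the lattice problem above has a randomized polynomial-time algorithm.

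*Proof.* We may assume $\epsilon\le1/10$. Take $n=k^{\lceil2/\epsilon\rceil}$ and $q$ a power of 2. Use the binary digits of column $i$ of $A$, together with an intercept, as the covariates of subject $i$. These digits are independent and fair, and $d=1+k\log_2q\le n^\epsilon$ for large $k$. As in the proof of Theorem 5.2, the sampler finds $x'\ne x$ with $T(x')=T(x)$ with constant probability. Then $z=x'-x$ satisfies $Az\equiv0$. □

Under a subexponential hardness assumption for lattices, Vafa and Vaikuntanathan (2025, Theorem 2 and its extension to coefficients $0,\pm1$) show that no polynomial-time algorithm finds a nontrivial signed sum of $m$ standard normal numbers of size $2^{-\log^{3+\epsilon}m}$. Scaling and rounding turn this into the move problem with $d=1$. So under their assumption, both statements of Theorem 5.2 fail for $v>3$. By Proposition 5.1, both hold when $u+\max(v,1)<2$.

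We do not close the gap between these ranges. Theorem 5.2 shows that it is a question about finding one move, with no further difficulty from sampling. We also make no claim that the time bound of Theorem 3.1 holds on each individual fiber, and we have not tuned the constants for practical use.
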